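\documentclass[10pt,a4paper]{article}
\usepackage[top=1in, bottom=1in, left=1.2in, right=1.2in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Property}[Theorem]{Property}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\title{\textbf{Orthogonal Arrays and Spanning Bipartite\\ Block Designs of Almost Every Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known small spanning bipartite block designs (SBBDs) are built from orthogonal arrays whose number of symbols is a prime power.
We show that, for almost all orders, this hypothesis can be removed at a polylogarithmic cost.
For all $n\le x$ with $O(x/\log^2x)$ exceptions, there is an orthogonal array of strength two with $n$ symbols, more than $n$ columns and $n^2(\log n)^{O(1)}$ rows.
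Consequently, for almost all $n$ there is an $(n^2+n+1,n+1,\lambda)$-BIBD with $\lambda=(\log n)^{O(1)}$.
We also obtain $\lambda=O(n^{1.16})$ for every $n$, and a bounded $\lambda$ for infinitely many $n$ which are not orders of projective planes.
The arrays give SBBDs with the sparsest possible blocks, nearly the least number of blocks, and efficiency tending to one.
Moreover, we prove the sharp bound $N\ge v_1v_2-\max(v_1,v_2)$ for the number of blocks of a semi-regular SBBD.
\\[0.3cm]
\textbf{Keywords.} spanning bipartite block design, orthogonal array, quasimultiple of a projective plane, Fisher's inequality, primes in short intervals
\\[0.3cm]
\textbf{AMS classification.} 05B15, 05B05, 62K05, 11N05
\end{abstract}

\section{Introduction}

Suppose that an unknown effect $\tau_{ij}$ is attached to each edge of the complete bipartite graph $K_{v_1,v_2}=(V_1,V_2\,;E)$, and that one observation returns the total effect of a chosen subgraph.
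With $N$ observations the model is
\begin{equation}\label{model}
\mathbf y=X\boldsymbol\tau+\boldsymbol\epsilon,\qquad
\sum_{j}\tau_{ij}=0\ \ (i\in V_1),\qquad \sum_i\tau_{ij}=0\ \ (j\in V_2),
\end{equation}
where $X$ is an $(N\times v_1v_2)$ matrix of zeros and ones, and the errors are uncorrelated with equal variance.
There are $d=(v_1-1)(v_2-1)$ free parameters, so at least $d$ observations are needed.

Chisaki, Fuji-Hara and Miyamoto \cite{CFM1} introduced spanning bipartite block designs for this model.
They proved that these designs are variance balanced, and that the semi-regular ones are A-optimum in a natural class.
Their constructions \cite{CFM1,CFM2} substitute the $n$ blocks of a block design into a pairwise balanced array with $n$ symbols, about $n$ columns and about $n^2$ rows.
Such an array is essentially a projective plane of order $n$, and for this reason $n$ is a prime power in all their tables.

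When $n$ is not a prime power, one has to allow an array of index $\eta>1$, with $\eta n^2$ rows.
The main problem of this paper is how small $\eta$ can be.

\begin{Example}
There is no projective plane of order $10$, and so there is no orthogonal array with $10$ symbols, $11$ columns and index $1$.
However, two planes of order $11$ and one plane of order $19$ can be combined into such an array of index $6$, see Example \ref{ex:10}.
The reason is that $11/1$ is slightly larger than $10$ and $19/2$ is slightly smaller.
\end{Example}

There is a closely related problem of Jungnickel \cite{Jun}.
It asks for the least $\lambda$ for which an $(n^2+n+1,n+1,\lambda)$-BIBD, or an $(n^2,n,\lambda)$-BIBD, exists.
These designs are called quasimultiples of projective and affine planes.
Bounds are given in \cite{Jun,Bur,Ling}.
For orthogonal arrays over an arbitrary alphabet, Kuperberg, Lovett and Peled \cite{KLP} proved that a polynomial number of rows suffices, and Harvey and Sahami \cite{HS} gave an explicit construction.
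To our knowledge, no bound of the form $n^{o(1)}$ has been proved for almost all $n$ in either problem.

In this paper we prove that $\eta=(\log n)^{O(1)}$ is possible for almost all $n$ (Theorem \ref{thm:main}).
The result is unconditional.
In Section 2 we give the definitions.
In Section 3 we discuss efficiency, and we prove a sharp Fisher-type inequality for semi-regular SBBDs.
It shows that the regular designs of \cite{CFM1} are the smallest possible.
In Section 4 we construct the arrays.
In Section 5 we apply them to quasimultiples of planes and to sparse SBBDs, and we state what remains open.

\section{Spanning Bipartite Block Designs and Orthogonal Arrays}

Repeated blocks and repeated rows are allowed throughout.
We write $I$ and $J$ for identity and all-ones matrices, and $\log$ for the natural logarithm.

\begin{Definition}(SBBD, \cite{CFM1})
A collection of $N$ subgraphs of $K_{v_1,v_2}$, called blocks, is an SBBD$(v_1,v_2,N\,;\Lambda)$ with $\Lambda=(\mu,\lambda_{12},\lambda_{21},\lambda_{22})$ if the following hold:
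\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item in each block, every point of $V_1\cup V_2$ has positive degree (the spanning condition);
\item every edge lies in $\mu$ blocks;
\item two distinct edges lie together in $\lambda_{12}$ blocks if they meet in $V_1$, in $\lambda_{21}$ blocks if they meet in $V_2$, and in $\lambda_{22}$ blocks if they are disjoint.
\end{enumerate}
The design is \textit{semi-regular} if, in every block, all points of $V_1$ have degree $k_1$ and all points of $V_2$ have degree $k_2$.
It is \textit{regular} if also $k_1=k_2$.
\end{Definition}

The rows of the design matrix $X$ are the incidence vectors of the blocks.
Write $X=(X_1\mid\cdots\mid X_{v_1})$, where $X_i$ has the columns of the edges at $i\in V_1$.
Then (ii) and (iii) say that
\[
X_i^tX_i=\mu I+\lambda_{12}(J-I),\qquad X_i^tX_{i'}=\lambda_{21}I+\lambda_{22}(J-I)\quad(i\ne i').
\]
Put $Q_i=J_{v_i}/v_i$, $P_i=I_{v_i}-Q_i$ and $P=P_1\otimes P_2$.
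As in \cite{CFM1}, it follows that
\begin{equation}\label{spec}
X^tX=\alpha P+\alpha' P_1\otimes Q_2+\alpha'' Q_1\otimes P_2+\alpha''' Q_1\otimes Q_2
\end{equation}
for some scalars, with $\alpha=\mu-\lambda_{12}-\lambda_{21}+\lambda_{22}$.

\begin{Definition}(Orthogonal array, \cite{HSS})
An $OA_\eta(s,n)$ is an $(\eta n^2\times s)$-array on the symbols $1,\ldots,n$ in which any two columns contain each ordered pair of symbols in exactly $\eta$ rows.
The number $\eta$ is its \textit{index}.
\end{Definition}

Deleting columns, or permuting the symbols within one column, preserves this property.

\section{Optimality and the Number of Blocks}

\subsection{Efficiency}

The side conditions in (\ref{model}) say that $\boldsymbol\tau$ lies in the range of $P$, which has dimension $d$.
For any $(0,1)$-matrix $X$, let $\alpha_1,\ldots,\alpha_d$ be the eigenvalues of $PX^tXP$ on this range.
The A-, D- and E-criteria maximize their harmonic mean, their geometric mean and their minimum, respectively.
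For an SBBD all three values are equal to $\alpha$.

\begin{Definition}
The \textit{efficiency} of $X$ for one of these criteria is its value divided by the largest value among all $(0,1)$-matrices of the same size with the same number of ones.
\end{Definition}

\begin{Lemma}\label{lem:eff}
Let $p=\mu/N<1$. The A-, D- and E-efficiencies of an SBBD are at least
\[
\frac{\alpha d}{Nv_1v_2\,p(1-p)}.
\]
\end{Lemma}
\begin{proof}
Let $\mathbf x$ run over the rows of a competing matrix.
Since $P\mathbf 1=0$,
\[
\sum_i\alpha_i=\sum_{\mathbf x}\|P\mathbf x^t\|^2\le\sum_{\mathbf x}\|\mathbf x^t-p\mathbf 1\|^2=Nv_1v_2\,p(1-p).
\]
Each of the three values is at most the arithmetic mean of the $\alpha_i$.
\end{proof}

\subsection{A Fisher-type inequality on semi-regular SBBD}

\begin{Theorem}\label{thm:fisher}
Consider a semi-regular SBBD whose blocks are not complete, and write $k_1/v_2=k_2/v_1=a/m$ in lowest terms. Then
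\begin{equation}\label{div}
m\mid N,\qquad d\mid Na(m-a),
\end{equation}
and
\[
N\ \ge\ v_1v_2-\max(v_1,v_2).
\]
\end{Theorem}
\begin{proof}
Put $p=a/m$, $c=a(m-a)$ and $v_i=mx_i$, where the $x_i$ are integers.
By semi-regularity, $X(P_1\otimes Q_2)=X(Q_1\otimes P_2)=0$, and every entry of $X(Q_1\otimes Q_2)$ is $p$.
Hence (\ref{spec}) and its trace give
\[
X^tX=\alpha P+Np^2J,\qquad \alpha d=Nx_1x_2c .
\]
This matrix has rank $d+1$, so $e=N-d$ is positive.

Since $\mu=Np$ is an integer, $m$ divides $N$.
The numbers
\[
\lambda_{22}-\lambda_{12}=\frac{\alpha}{v_2}=\frac{Nx_1c}{md},\qquad
\lambda_{22}-\lambda_{21}=\frac{\alpha}{v_1}=\frac{Nx_2c}{md}
\]
are integers, so $d$ divides $Nc\gcd(x_1,x_2)$.
A common divisor of $v_1$ and $v_2$ is coprime to $d$.
This proves (\ref{div}), and it also shows that $\gcd(m,d)=1$.

Now consider
\[
\Psi=(e+1-v_1)(e+1-v_2)=e(e+2-v_1-v_2)+d .
\]
From $m\mid N$ and $d\equiv1\pmod m$ we get $m\mid e+1$, and so $m^2\mid\Psi$.
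From $d\mid ec$ we get $d\mid c\Psi$.
Therefore $c\Psi/(m^2d)$ is an integer.
If $0<e<\min(v_1,v_2)-1$, then $0<\Psi<d$, and this integer lies strictly between $0$ and $1/4$, which is impossible.
Hence $N\ge d+\min(v_1,v_2)-1=v_1v_2-\max(v_1,v_2)$.
\end{proof}

\begin{Corollary}\label{cor:reg}
A regular SBBD of degree $k<n$ on $K_{n,n}$ has $N\ge n(n-1)$. If $k\ge2$, then also
\[
N\ge\frac{n(n-1)^2}{k(k-1)^2}.
\]
\end{Corollary}
\begin{proof}
The first bound is a special case of the theorem.
By (\ref{div}), $N$ is a multiple of $md/\gcd(d,a(m-a))$.
Since $m-a$ divides $n-k$, the number $\gcd(n-1,m-a)$ divides $k-1$.
Thus $\gcd(d,a(m-a))\le a(k-1)^2$ for $k\ge2$.
Finally, $m/a=n/k$.
\end{proof}

The regular SBBDs which \cite{CFM1} obtains from symmetric BIBDs have $n(n-1)$ blocks, so they are the smallest possible.
For $k=1$, a design with $n(n-1)$ blocks is a sharply $2$-transitive set of permutations, which is equivalent to a projective plane of order $n$.
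For each fixed $k\ge2$, at least a constant times $n^3$ blocks are needed, even when $n$ is a prime power.

The inequality is also sharp for infinitely many pairs $v_1\ne v_2$.
The following proof uses the method of groups of symmetries, see \cite{IS}.

\begin{Theorem}
Let $h+1\le l\le2h$. There is a semi-regular SBBD with $v_1=2^l$, $v_2=4^h$, $k_1=2^{h-1}(2^h-1)$ and $N=v_1v_2-\max(v_1,v_2)$.
\end{Theorem}
\begin{proof}
Let $F=\mathbb F_2^h$, $f=2^h$, $V_2=F\times F$ and $G=F\times\mathbb F_2$.
For $z\in F$, define matrices $R_z$ and $S_z$ with rows $(a,b)\in F\times F$ and columns $(x,y)\in V_2$.
If $x+a+z=0$, both entries are $0$.
Otherwise the entries are $1$ and $(-1)^{(x+a+z)\cdot(y+b)}$, respectively.
For $g=(z,\varepsilon)\in G$, let $M_g=\frac12(R_z+(-1)^\varepsilon S_z)$.
This is a $(0,1)$-matrix with all row and column sums $k_1$.

Summing over $b$ gives $R_z^tS_{z'}=0$.
Translating $a$ shows that $R_z^tR_{z'}$ and $S_z^tS_{z'}$ depend only on $z+z'$.
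Also $R_0^tR_0=f(f-2)J+fI_f\otimes J_f$ and $S_0^tS_0=f^2I-fI_f\otimes J_f$.
Hence
\[
M_g^tM_{g'}=M_0^tM_{g+g'},\qquad M_0^tM_0=\frac{f^2I+f(f-2)J}{4},\qquad \sum_{g\in G}M_g=(f-1)J .
\]
Let $V_1=\mathbb F_{2^l}$, and take an additive surjection $\pi:V_1\to G$.
Form $X_i$ by stacking the matrices $M_{\pi(\gamma i)}$ for $\gamma\in V_1\setminus\{0\}$.
Then $N=(v_1-1)v_2$.
The sum $\sum_iX_i$ is a positive multiple of the all-ones matrix, so the blocks are semi-regular and spanning.
Finally, $X_i^tX_i=(v_1-1)M_0^tM_0$, and for $i\ne i'$,
\[
X_i^tX_{i'}=\sum_{\gamma\ne0}M_0^tM_{\pi(\gamma(i+i'))}=\frac{v_1(f-1)k_1}{2f}\,J-M_0^tM_0 . \qedhere
\]
\end{proof}

\section{Constructions of Orthogonal Arrays}

\subsection{A construction using weighted planes}

A \textit{weight vector} is a vector $w=(w_1,\ldots,w_n)$ of non-negative integers whose sum is a prime power.
The next lemma is a weighted form of the construction of Bose, Shrikhande and Parker \cite{BSP}.
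Ingredients with repeated points are used in this way by Greig \cite{Greig}, and we claim no novelty for the lemma.

\begin{Lemma}\label{lem:weight}
Let $\mathcal W$ be a collection of weight vectors, each with sum at least $s$. Suppose that
\begin{align}
\sum_{w\in\mathcal W}w_aw_b&=\eta\quad\mbox{for all }a\ne b,\label{W1}\\
\sum_{w\in\mathcal W}w_a(w_a-1)&\le\eta\quad\mbox{for all }a.\label{W2}
\end{align}
Then there is an $OA_\eta(s,n)$.
\end{Lemma}
\begin{proof}
Let $w\in\mathcal W$ have sum $q$.
Choose distinct $x_1,\ldots,x_s\in\mathbb F_q$, and a map $\phi:\mathbb F_q\to\{1,\ldots,n\}$ which takes the value $a$ exactly $w_a$ times.
Write down the $q(q-1)$ rows
\[
\bigl(\phi(cx_1+c'),\ldots,\phi(cx_s+c')\bigr),\qquad c,c'\in\mathbb F_q,\ c\ne0 .
\]
For $i\ne i'$, the pair $(cx_i+c',cx_{i'}+c')$ runs once through the ordered pairs of distinct field elements.
So any two columns contain $(a,b)$ exactly $w_aw_b$ times if $a\ne b$, and $(a,a)$ exactly $w_a(w_a-1)$ times.
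Take these rows for all $w\in\mathcal W$.
Then, for each $a$, add $\eta-\sum_ww_a(w_a-1)$ copies of the row $(a,\ldots,a)$.
\end{proof}

\begin{Example}\label{ex:10}
Let $n=10$. Take $(2,1,\ldots,1)$ twice and $(1,2,\ldots,2)$ once.
The sums are $11$, $11$ and $19$, and (\ref{W1}) holds with $\eta=6$.
The left side of (\ref{W2}) is $4$ for $a=1$ and $2$ for the other symbols.
We obtain an $OA_6(11,10)$ with $110+110+342+2+9\cdot4=600$ rows.
\end{Example}

We use weight vectors which are constant except in one coordinate.
Let $\mathbf e_a$ be the $a$-th unit vector.
In the following lemma the index does not depend on $n$.

\begin{Lemma}\label{lem:two}
Let $j,j',D,D'$ be positive integers with $D'\le j'$, and suppose that
\[
q=jn+D\qquad\mbox{and}\qquad q'=j'n-D'
\]
are prime powers.
Let $u$ be an integer with $D\max(j,j')/j\le u\le n$.
Then there is an $OA_\eta(\min(q,q'),n)$ with
\[
\eta=ujj'(jD'+j'D).
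\]
In particular, if $D\le j$ and $\max(j,j')\le n$, we can take $\eta\le2\max(j,j')^5$.
\end{Lemma}
\begin{proof}
For each $a\le u$, let $\mathcal W$ contain $j'D'$ copies of $j\mathbf 1+D\mathbf e_a$ and $jD$ copies of $j'\mathbf 1-D'\mathbf e_a$.
These are weight vectors, with sums $q$ and $q'$.

Expand the left side of (\ref{W1}).
The constant parts contribute $u(j'D'j^2+jDj'^2)=\eta$.
If one of the two coordinates is at most $u$, it adds $j'D'\cdot jD-jD\cdot j'D'=0$, and the same holds for the other coordinate.
No vector is perturbed in both coordinates.
Thus (\ref{W1}) holds.

For $a>u$ we have $\sum_ww_a^2=\eta$, which implies (\ref{W2}).
For $a\le u$ we have
\[
\sum_ww_a^2=\eta+DD'(j'D+jD'),\qquad \sum_ww_a=ujj'(D+D')+DD'(j'-j).
\]
Therefore
\begin{align*}
\sum_ww_a(w_a-1)-\eta&=DD'\bigl(j'(D-1)+j(D'+1)\bigr)-ujj'(D+D')\\
&\le(D+D')\bigl(DD'\max(j,j')-ujj'\bigr)\le0 .
\end{align*}
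Now apply Lemma \ref{lem:weight}. For the last statement take $u=\max(j,j')$.
\end{proof}

If we accept an index of size at least $n$, then one prime power is enough, and it may be much farther from $jn$.

\begin{Lemma}\label{lem:one}
Let $j\ge1$ and $D\ge0$. If $q=jn+D$ is a prime power and $D^2\le q$, then there is an $OA_\eta(q,n)$ with $\eta=nj^2+2jD$.
\end{Lemma}
\begin{proof}
Take the $n$ vectors $j\mathbf 1+D\mathbf e_a$.
Then (\ref{W1}) holds, and the left side of (\ref{W2}) is $\eta+D^2-q$.
\end{proof}

\subsection{Prime powers near the multiples of $n$}

Lemma \ref{lem:two} gives a small index whenever both $(n-1,n)$ and $(n,n+1)$ contain a fraction $q/j$ with $q$ a prime power and $j$ small.
It is not known whether almost all intervals of polylogarithmic length contain a prime, so we cannot fix $j$.
We average over $j$ instead.

\begin{Theorem}\label{thm:frac}
Let $x$ be large, and let $\mathcal P$ be the set of primes in $(R,2R]$, where $R=(\log x)^{40}$.
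For all but $O(x/\log^2x)$ integers $n\in[x-1,2x]$, the interval $(n,n+1)$ contains a number $q/j$ with $q$ a prime power and $j\in\mathcal P$.
\end{Theorem}

The proof divides the frequencies according to the size of a short Dirichlet polynomial.
This idea is taken from Matom\"aki and Radziwi\l\l\ \cite{MR} and from Ter\"av\"ainen \cite{Ter}, who used it for products of two primes in almost all short intervals.
Here we apply it to quotients.

We write $A\ll B$ for $A=O(B)$.
The non-trivial zeros of the Riemann zeta function are denoted by $\rho=\beta+i\gamma$ and are counted with multiplicity.

\begin{Property}\label{zeta} The following hold with absolute constants, see \cite{Ivic}.
\begin{itemize}
\item[(Z1)] There are $O(\log(|t|+2))$ zeros with $|\gamma-t|\le1$, and $(\zeta'/\zeta)(-\frac12+it)\ll\log(|t|+2)$.
\item[(Z2)] (Vinogradov, Korobov) For large $T$, every zero with $|\gamma|\le T$ satisfies
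$1-\beta\gg(\log T)^{-2/3}(\log\log T)^{-1/3}$.
\item[(Z3)] (Huxley) For $3/4\le\sigma\le1$ and $T\ge2$, the number of zeros with $\beta\ge\sigma$ and $|\gamma|\le T$ is
$O(T^{3(1-\sigma)/(3\sigma-1)}\log^{44}T)$.
\item[(Z4)] (Mean value theorem) For any complex numbers $a_m$,
$\int_{-T}^T|\sum_{m\le T}a_mm^{it}|^2dt\ll T\sum_m|a_m|^2$.
\end{itemize}
\end{Property}

\begin{proof}[Proof of Theorem \ref{thm:frac}]
Put
\[
L=\log x,\qquad Y=Rx,\qquad T=x^{11/10},\qquad \delta=\frac1{10x}.
\]
Fix a smooth function $W:\mathbb R\to[0,1]$ which is supported in $[-3,3]$ and equals $1$ on $[-2,2]$.
Fix a smooth $\varphi\ge0$ supported in $[-1,1]$ with integral $1$, and let $\varphi_\delta(y)=\delta^{-1}\varphi(y/\delta)$.
In this proof $\Lambda(m)$ is the von Mangoldt function. Define
\begin{align*}
G(y)&=\sum_m\frac{\Lambda(m)}m\,W\Bigl(\log\frac mY\Bigr)\varphi_\delta(y-\log m)-\int W(y'-\log Y)\,\varphi_\delta(y-y')\,dy',\\
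H(y)&=\frac1{|\mathcal P|}\sum_{j\in\mathcal P}G(y+\log j).
\end{align*}

\textit{Step 1: reduction to a mean square.}
Suppose that $n\in[x-1,2x]$ is an exception to the theorem, and let $\log n+\delta<y<\log(n+1)-\delta$.
For each $j\in\mathcal P$, the sum in $G(y+\log j)$ has no non-zero term.
The integral equals $1$, since $|y+\log j-\log Y|<3/2$.
So $H=-1$ on an interval of length at least $1/(n+1)-2\delta\gg1/x$.
These intervals are disjoint for different $n$.
It is therefore enough to prove that
\begin{equation}\label{goal}
\int H(y)^2\,dy\ll L^{-2}.
\end{equation}

Let $\widehat f(t)=\int f(y)e^{-ity}dy$ and $\widetilde W(z)=\int W(y)e^{zy}dy$.
Then $\widehat G(t)=E(t)\widehat\varphi(\delta t)$ and $\widehat H(t)=M(t)\widehat G(t)$, where
\[
M(t)=\frac1{|\mathcal P|}\sum_{j\in\mathcal P}j^{it},\qquad
E(t)=\sum_m\frac{\Lambda(m)}{m^{1+it}}\,W\Bigl(\log\frac mY\Bigr)-Y^{-it}\,\widetilde W(-it).
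\]
We have $|M|\le1$ and $|\widehat\varphi|\le1$, and $E\ll1$ by Chebyshev's bound.
By Plancherel's theorem we have to estimate $\int|\widehat H|^2$.

\textit{Step 2: large frequencies, and frequencies where $M$ is small.}
Since $\widehat\varphi(\delta t)\ll(x/|t|)^{10}$, the range $|t|>T$ contributes $O(x^{20}T^{-19})=O(x^{-9/10})$.

The sum defining $G(y)$ has $O(\delta Y)$ non-zero terms, because $\delta Y\ge1$, and each of them is $O(L/(\delta Y))$.
Thus $G\ll L$.
Also $G$ is supported in an interval of bounded length, so $\int|\widehat G|^2\ll L^2$.
Hence the set where $|M(t)|\le L^{-2}$ contributes $O(L^{-2})$.
It remains to show that
\begin{equation}\label{goal2}
\int_{\mathcal U}|E(t)|^2dt\ll L^{-2},\qquad\mbox{where }\ \mathcal U=\{t:\ |t|\le T,\ |M(t)|>L^{-2}\}.
\end{equation}

\textit{Step 3: the set $\mathcal U$ is small.}
Choose the integer $\ell$ with $(2R)^\ell\le T<(2R)^{\ell+1}$.
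For large $x$ we have $\ell\le L$ and $|\mathcal P|\ge2R/L$.
Write $M(t)^\ell=|\mathcal P|^{-\ell}\sum_{m\le T}a_mm^{it}$.
By unique factorization $0\le a_m\le\ell!$, and $\sum_ma_m=|\mathcal P|^\ell$.
By (Z4) and $L^6=R^{3/20}$, the measure of $\mathcal U$ satisfies
\begin{equation}\label{meas}
|\mathcal U|\le L^{4\ell}\int_{-T}^T|M|^{2\ell}\ll T\Bigl(\frac{\ell L^4}{|\mathcal P|}\Bigr)^{\ell}
\le T\Bigl(\frac{L^6}{2R}\Bigr)^{\ell}\le T(2R)^{-17\ell/20}\le2R\,T^{3/20}\ll x^{0.17}.
\end{equation}

\textit{Step 4: the explicit formula.}
Mellin inversion gives
\[
\sum_m\frac{\Lambda(m)}{m^{1+it}}\,W\Bigl(\log\frac mY\Bigr)=-\frac1{2\pi i}\int_{\mathrm{Re}\,z=1}\frac{\zeta'}{\zeta}(1+it+z)\,\widetilde W(z)\,Y^z\,dz .
\]
Integration by parts gives $\widetilde W(z)\ll(1+|\mathrm{Im}\,z|)^{-2}$ for $|\mathrm{Re}\,z|\le2$.
Move the line of integration to $\mathrm{Re}\,z=-3/2$.
The pole at $z=-it$ contributes $Y^{-it}\widetilde W(-it)$, and a zero $\rho$ contributes $-Y^{\rho-1-it}\,\widetilde W(\rho-1-it)$.
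Using (Z1) and $Y\ge x$, we obtain for $|t|\le T$
\[
E(t)\ll x^{-1}+\sum_\rho\frac{x^{\beta-1}}{(1+|\gamma-t|)^2},\qquad\qquad
\sum_\rho\frac1{(1+|\gamma-t|)^2}\ll L .
\]
In the first sum, the zeros with $\beta\le9/10$ contribute $O(x^{-1/10}L)$, and those with $|\gamma|>2T$ contribute $O(L/T)$.
Let $\mathcal Z$ be the collection of the remaining zeros.
By the Cauchy--Schwarz inequality,
\[
|E(t)|^2\ll x^{-1/5}L^2+L\sum_{\rho\in\mathcal Z}\frac{x^{2\beta-2}}{(1+|\gamma-t|)^2}.
\]
Integrating over $\mathcal U$ and using (\ref{meas}), we get
\begin{equation}\label{last}
\int_{\mathcal U}|E(t)|^2dt\ll x^{-0.03}L^2+L\sum_{\rho\in\mathcal Z}x^{2\beta-2}.
\end{equation}

\textit{Step 5: the zeros near the line $\beta=1$.}
By (Z2), every zero in $\mathcal Z$ has $1-\beta\ge L^{-3/4}$ when $x$ is large.
For $\sigma\ge9/10$ we have $\frac{11}{10}\cdot\frac3{3\sigma-1}\le\frac{33}{17}$.
So, by (Z3), $\mathcal Z$ has $O(x^{33(1-\sigma)/17}L^{44})$ members with $\beta\ge\sigma$.
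Divide the range of $\beta$ into $O(L)$ intervals of length $1/L$.
On each of them $x^{2\beta-2}$ varies by a bounded factor. Hence
\[
\sum_{\rho\in\mathcal Z}x^{2\beta-2}\ll L^{45}\max_{9/10\le\sigma\le1-L^{-3/4}}x^{-(1-\sigma)/17}=L^{45}\exp\bigl(-L^{1/4}/17\bigr).
\]
Together with (\ref{last}), this proves (\ref{goal2}), and so (\ref{goal}).
\end{proof}

\subsection{Orthogonal arrays of small index}

For the second and third parts of the main theorem we quote two further results.
Let $p_m$ denote the $m$-th prime.

\begin{Property}\label{gaps}{\rm(J\"arviniemi \cite{Jar})}
For each $\varepsilon>0$, the sum of $p_{m+1}-p_m$ over all $m$ with $p_m\in[y,2y]$ and $p_{m+1}-p_m\ge y^{1/2}$ is $O_\varepsilon(y^{0.57+\varepsilon})$.
\end{Property}

\begin{Property}\label{bounded}{\rm(A case of the Maynard--Tao theorem, see \cite{BFT})}
There is a constant $C$ such that infinitely many pairs of primes $q'<q$ satisfy $q\equiv q'\equiv11\pmod{16}$ and $q-q'\le C$.
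\end{Property}

\begin{Theorem}\label{thm:main}\
\begin{enumerate}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\item For all $n\le x$ with $O(x/\log^2x)$ exceptions, there is an $OA_\eta(s,n)$ with
\[
s\ge n(\log n)^{39}\qquad\mbox{and}\qquad\eta\le64(\log n)^{200}.
\]
\item For every sufficiently large $n$, there is an $OA_\eta(s,n)$ with $s\ge n(\log n)^{39}$ and $\eta\le5n^{1.16}$.
\item There is a constant $\eta$ such that an $OA_\eta(2n-1,n)$ exists for infinitely many $n\equiv6\pmod8$.
\item If $p_{m+1}-p_m=O(\log^2p_m)$, as conjectured by Cram\'er, then for every $n\ge2$ there is an $OA_\eta(n+1,n)$ with $\eta=O(\log^{10}n)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
(i) By summing over dyadic intervals, it suffices to consider $n\in[x,2x]$ with $x$ large.
Apply Theorem \ref{thm:frac} to $n$ and to $n-1$.
Apart from $O(x/\log^2x)$ values of $n$, there are prime powers $q,q'$ and integers $j,j'\in(R,2R]$ with
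\[
n-1<\frac{q'}{j'}<n<\frac qj<n+1 .
\]
Thus $0<D<j$ and $0<D'<j'$ in Lemma \ref{lem:two}.
We obtain an array with $\eta\le2(2R)^5\le64(\log n)^{200}$ and with more than $R(n-1)\ge n(\log n)^{39}$ columns.

(ii) Let $K=\lfloor n^{0.08}\rfloor$.
The $K$ intervals $[jn,\,jn+\sqrt{jn}\,]$ with $K<j\le2K$ are disjoint.
Suppose that none of them contains a prime.
Then each lies in a gap $(p_m,p_{m+1})$ of length at least $\sqrt{Kn}$, and $p_m\in[Kn/2,2Kn]$ by Bertrand's postulate.
Property \ref{gaps}, for $y=Kn/2$ and for $y=Kn$, gives $K\sqrt{Kn}\ll(Kn)^{0.571}$.
So $K\ll(Kn)^{0.071}\le n^{0.077}$, which is false for large $n$.
Hence one of the intervals contains a prime $q=jn+D$, and $D^2\le jn\le q$.
Lemma \ref{lem:one} gives more than $Kn$ columns and $\eta\le4nK^2+4K\sqrt{2Kn}\le5n^{1.16}$.

(iii) Take a large pair $q'<q$ from Property \ref{bounded}, and put $n=(q'+1)/2$.
Then $n\equiv6\pmod8$.
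Apply Lemma \ref{lem:two} with $j=j'=2$, $D'=1$ and $u=D=q-q'-1$.
The index is $8D(D+1)\le8C^2$, so some value of it occurs infinitely often.

(iv) For large $n$, let $j=j'=\lceil C'\log^2n\rceil$ with a large constant $C'$.
Let $q$ and $q'$ be the nearest primes above and below $jn$.
The conjecture gives $D,D'\le j$, and Lemma \ref{lem:two} gives $\eta\le2j^5$.
For the finitely many remaining $n$, take all $n^{n+1}$ possible rows.
\end{proof}

We have not tried to make the exponent $200$ small.
The array in (i) is explicit, since $q$ and $q'$ can be found by testing $(\log n)^{O(1)}$ integers.

\section{Applications to Planes and Sparse SBBD}

\subsection{Quasimultiples of planes}

\begin{Theorem}
For all $n\le x$ with $O(x/\log^2x)$ exceptions, an $(n^2+n+1,n+1,\lambda)$-BIBD and an $(n^2,n,\lambda)$-BIBD exist with $\lambda\le64(\log n)^{200}$.
For every sufficiently large $n$, they exist with $\lambda\le5n^{1.16}$.
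For one fixed $\lambda$, they exist for infinitely many $n$ which are not orders of projective planes.
\end{Theorem}
\begin{proof}
Take an $OA_\lambda(n+1,n)$ from Theorem \ref{thm:main}.
The points are the pairs (column, symbol) together with a point $\infty$.
Each row gives a block of size $n+1$.
For each column, add $\lambda$ copies of the block consisting of its $n$ points and $\infty$.
Then every pair of points is covered $\lambda$ times.
For the second design, use $n$ columns and omit $\infty$.

An integer $n\equiv6\pmod8$ is not a sum of two squares.
By the Bruck--Ryser theorem \cite{BR}, it is not the order of a projective plane.
\end{proof}

\subsection{Sparse SBBD}

An $(r,\lambda)$-design is a collection of non-empty subsets of a point set which covers each point $r$ times and each pair of points $\lambda$ times.
The substitution in the next theorem is that of \cite{CFM1,CFM2}.
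The idea of permuting symbols to obtain the spanning condition is from \cite{CFM2}.
We choose the permutations at random.

\begin{Theorem}\label{thm:sbbd}
Suppose that there are an $(r,\lambda)$-design with $v$ points and $b$ blocks and an $OA_\eta(s,b)$, and that $sr/b>\log(v\eta b^2)$.
Then there is an SBBD$(s,v,\eta b^2\,;\Lambda)$ with $\Lambda=(\eta br,\ \eta b\lambda,\ \eta r^2,\ \eta r^2)$.
\end{Theorem}
\begin{proof}
Apply independent, uniformly random permutations of the symbols to the $s$ columns of the array.
Then replace each symbol $a$ by the incidence row vector $\mathbf h_a$ of the $a$-th block.
The resulting matrix $X=(X_1\mid\cdots\mid X_s)$ satisfies
\[
X_i^tX_i=\eta b\sum_a\mathbf h_a^t\mathbf h_a=\eta b\bigl(rI+\lambda(J-I)\bigr),\qquad
X_i^tX_{i'}=\eta\sum_{a,a'}\mathbf h_a^t\mathbf h_{a'}=\eta r^2J\quad(i\ne i').
\]
No point of $V_1$ is isolated in a block, since $\mathbf h_a\ne0$.
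In a given row the $s$ symbols are independent and uniform.
So a given point of $V_2$ is isolated in that row with probability $(1-r/b)^s\le e^{-sr/b}$.
There are $v\eta b^2$ such events, and with positive probability none of them occurs.
\end{proof}

In the following corollary we regard the $v$ singletons as a $(v,1,0)$-BIBD.

\begin{Corollary}\label{cor:sbbd}
For all $b\le x$ with $O(x/\log^2x)$ exceptions, the following holds.
Suppose that there is a $(v,k,\lambda)$-BIBD with $b$ blocks and $k<v$, and let $s$ be an integer with
\[
5(v/k)\log b\le s\le b(\log b)^{39}.
\]
Then there is an SBBD on $K_{s,v}$ with $N\le64\,b^2(\log b)^{200}$ blocks, in each of which every point of $V_1$ has degree $k$.
Its A-, D- and E-efficiencies are at least $1-1/s$.
For every sufficiently large $b$, the same holds with $N\le5b^{3.16}$.
\end{Corollary}
\begin{proof}
We may assume that $b$ is large.
Take $s$ columns of the array in Theorem \ref{thm:main} (i) or (ii).
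Since $v\le b$, we have $sr/b=sk/v\ge5\log b>\log(v\eta b^2)$, and Theorem \ref{thm:sbbd} applies.
With $p=k/v$,
\[
\alpha=\eta b(r-\lambda)=Np(1-p)\frac v{v-1}.
\]
So the bound in Lemma \ref{lem:eff} equals $(s-1)/s$.
\end{proof}

\begin{Example}
Take $k=1$ and $b=v=n$.
For almost all $n$, and all $v_1$ between $5n\log n$ and $n(\log n)^{39}$, we obtain an SBBD on $K_{v_1,n}$ whose blocks have exactly $v_1$ edges.
No block satisfying the spanning condition can have fewer.
The number of blocks is within a factor $64(\log n)^{200}$ of the lower bound $d$.
Deleting points of $V_2$ from such a design of prime power order would isolate points of $V_1$, so these designs do not come from truncation.
In the DropConnect application proposed in \cite{CFM1}, they are the sparsest balanced masks which leave no node disconnected.
\end{Example}

Two problems remain open.
First, the polylogarithmic bound is proved for almost all $n$, and for every $n$ only under Cram\'er's conjecture.
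Second, the rows of our arrays may repeat symbols, so they are not ordered designs.
The SBBDs of Corollary \ref{cor:sbbd} are exactly variance balanced, but in general they are not semi-regular, and we have only proved them asymptotically optimum.
We do not know whether, for almost all $n$, there is a regular SBBD of degree one on $K_{n,n}$ with $n^{2+o(1)}$ blocks.
By Corollary \ref{cor:reg}, one is the only fixed degree for which this could happen.

\begin{thebibliography}{99}
\bibitem{BFT} W. D. Banks, T. Freiberg and C. L. Turnage-Butterbaugh, \textit{Consecutive primes in tuples}, Acta Arith. \textbf{167} (2015), 261--266.
\bibitem{BSP} R. C. Bose, S. S. Shrikhande and E. T. Parker, \textit{Further results on the construction of mutually orthogonal Latin squares and the falsity of Euler's conjecture}, Canad. J. Math. \textbf{12} (1960), 189--203.
\bibitem{BR} R. H. Bruck and H. J. Ryser, \textit{The nonexistence of certain finite projective planes}, Canad. J. Math. \textbf{1} (1949), 88--93.
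\bibitem{Bur} M. Buratti, \textit{Small quasimultiple affine and projective planes: some improved bounds}, J. Combin. Des. \textbf{6} (1998).
\bibitem{CFM1} S. Chisaki, R. Fuji-Hara and N. Miyamoto, \textit{Optimality and constructions of spanning bipartite block designs}, arXiv:2308.16401.
\bibitem{CFM2} S. Chisaki, R. Fuji-Hara and N. Miyamoto, \textit{GDD type spanning bipartite block designs}, arXiv:2308.16402.
\bibitem{Greig} M. Greig, \textit{Constructions using balanced $n$-ary designs}, in: Designs 2002 (W. D. Wallis, ed.), Kluwer, 2003.
\bibitem{HS} N. Harvey and A. Sahami, \textit{Explicit orthogonal arrays and universal hashing with arbitrary parameters}, Proc. 56th ACM Symposium on Theory of Computing, 2024.
\bibitem{HSS} A. S. Hedayat, N. J. A. Sloane and J. Stufken, \textit{Orthogonal Arrays: Theory and Applications}, Springer, 1999.
\bibitem{IS} Y. J. Ionin and M. S. Shrikhande, \textit{Combinatorics of Symmetric Designs}, Cambridge University Press, 2006.
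\bibitem{Ivic} A. Ivi\'c, \textit{The Riemann Zeta-Function}, Wiley, 1985.
\bibitem{Jar} O. J\"arviniemi, \textit{On large differences between consecutive primes}, arXiv:2212.10965.
\bibitem{Jun} D. Jungnickel, \textit{On the existence of small quasimultiples of affine and projective planes of arbitrary order}, Discrete Math. \textbf{85} (1990), 177--189.
\bibitem{KLP} G. Kuperberg, S. Lovett and R. Peled, \textit{Probabilistic existence of regular combinatorial structures}, Geom. Funct. Anal. \textbf{27} (2017), 919--972.
\bibitem{Ling} A. C. H. Ling, \textit{On the existence of small quasimultiples of affine and projective planes of arbitrary order}, Discrete Math. \textbf{234} (2001).
\bibitem{MR} K. Matom\"aki and M. Radziwi\l\l, \textit{Multiplicative functions in short intervals}, Ann. of Math. \textbf{183} (2016), 1015--1056.
\bibitem{Ter} J. Ter\"av\"ainen, \textit{Almost primes in almost all short intervals}, Math. Proc. Cambridge Philos. Soc. \textbf{161} (2016), 247--281.
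\end{thebibliography}

\end{document}
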